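# On the Universality of the Generalised Langevin Equation for Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the generalised Langevin equation can achieve as an optimiser when its memory is chosen freely. The objective is any function with Lipschitz gradient supported in a ball, and the particle is confined by a box with harmonic walls. We prove that every algorithm which uses gradients of inverse-polynomial accuracy, and outputs a point of the unit cube, is carried out with polynomial overhead by a generalised Langevin equation with constant coefficients obeying the fluctuation–dissipation relation. The coefficients depend on the algorithm and on a random seed, but not on the objective. With high probability, a particle released from rest at a prescribed distant point arrives at the output and, at zero temperature, never again rises appreciably above its energy. For message passing algorithms with a state evolution, the overhead does not depend on the dimension. As one consequence, a single memory kernel solves every satisfiable 3-XORSAT instance of a given size in polynomial time. The construction uses a nonsymmetric drift matrix for the auxiliary variables, and we prove that the universality theorem fails for symmetric ones.

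## 1 Introduction

A standard way to minimise a nonconvex function $U:\mathbb R^n\to\mathbb R$ is to regard it as an energy, couple a particle to a heat bath and lower the temperature. For overdamped Langevin dynamics the cooling has to be logarithmic in time, with a constant fixed by the deepest non-global well [12]. Momentum does not change this constant [14, 16]. Chak, Kantas and Pavliotis [7] proposed adding memory, through the generalised Langevin equation
$$
\begin{aligned}
dX_t&=Y_t\,dt,\\
dY_t&=-\nabla U(X_t)\,dt+\lambda^\top Z_t\,dt,\\
dZ_t&=-\lambda Y_t\,dt-AZ_t\,dt+\sqrt T\,\Sigma\,dW_t .
\end{aligned}\tag{1.1}
$$
Here $Z_t\in\mathbb R^m$, the matrix $\lambda\in\mathbb R^{m\times n}$ has rank $n$, and $\Sigma\Sigma^\top=A+A^\top$. (The matrix called $A$ in [7] is $TA$ in our notation.) For $T>0$ the measure proportional to $e^{-\mathcal H/T}$ is invariant, where
$$\mathcal H(x,y,z)=U(x)+\tfrac12|y|^2+\tfrac12|z|^2 .$$
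For $T=0$ the energy $\mathcal H$ is nonincreasing. If also $Z_0=0$, the system describes a particle with linear friction:
$$\ddot X_t=-\nabla U(X_t)-\int_0^t\Gamma(t-s)\dot X_s\,ds,\qquad \Gamma(t)=\lambda^\top e^{-At}\lambda. \tag{1.2}$$

For symmetric $A$, convergence under logarithmic cooling is proved in [7], at the rate already known without memory. The experiments there suggest that more is possible, since both very fast cooling and a nonsymmetric $A$ sometimes performed well. The choice of $A$ and the role of its symmetry were left open. We ask how much the choice of $(\lambda,A)$ can achieve.

Later work points to a limited gain. The annealing rates proved for the overdamped, underdamped and generalised equations coincide [11]; see [23] for third-order dynamics. In the escape time from a well, one layer of memory changes only the prefactor [22]. Relaxation to equilibrium improves on the overdamped case by at most a square root [3]. Kernels can be tuned to sample efficiently over a band of frequencies [6].

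In high dimension, relaxation dynamics is often thought to be weaker than purpose-built algorithms. It matches them on pure spherical spin glasses [18] and, after averaging, on tensor PCA [8]. It is predicted to fall short on mixed spin glasses [15] and on inference problems [17]. The standard extreme example is XORSAT, which is glassy for local dynamics but is solved by Gaussian elimination [10].

We show that, in the setting of Section 2, such gaps disappear once the kernel may be chosen. Three features of (1.1) stand in the way. Its coefficients do not depend on time, while the steps of an algorithm do. Its memory is linear and supplies no energy. Finally, the gradient acts at every instant, and any energy used to move the particle must be removed before the particle can settle.

Our kernel has three groups of modes:

- A *drive* turns the initial displacement into a timetable. It holds the particle beyond a corner of the box, where the force is affine, and brings it in only during short windows.
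- A *store* accumulates the forces felt in these windows and determines the positions in later ones.
- A *carrier* receives the answer and keeps it while the store decays.

Computation has been embedded in mechanical systems by designing the potential [21], and in gradient descent by designing the loss [1]. Here the landscape is unknown and only the friction is designed. Time multiplexing of one nonlinear element is used in delay-based computing [2, 20], with external input and active feedback. We also borrow the stroboscopic principle that a kick does not displace an oscillator at times a multiple of half a period later [4], and the simulation of logic by saturated linear units [19].

### 1.1 Contributions and organisation of the paper

All results concern potentials satisfying Assumption 1 and a prescribed distant starting point.

- Theorem 3 shows that (1.1) evaluates any network of gradient and clipping operations and lands at its output. All parameters are polynomially bounded, and small perturbations, including thermal noise, are tolerated.
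- Theorem 6 extends this to arbitrary algorithms with an inexact gradient oracle. Corollary 7 treats XORSAT.
- Theorem 8 reproduces message passing with a scalar kernel independent of the dimension. Corollary 9 treats Ising spin glasses.
- Proposition 5 shows that Theorem 3 is false for symmetric $A$.

Section 2 states the main result and Section 3 its consequences. Section 4 contains the proofs and Section 5 concludes. Symmetric matrices are treated in Appendix A.

## 2 Main Result

We write $|\cdot|$ for the Euclidean and operator norms, and $\|v\|=|v|/\sqrt n$ for a vector $v$ of any length. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^n$ and $\operatorname{cl}(s)=\max(-1,\min(s,1))$. Scalar functions act on vectors coordinatewise. The letters $C,c$ denote positive absolute constants, except that $c(t)$ and $c_r(t)$ are matrix functions in Section 4.

**Assumption 1.** The potential is
$$U(x)=\tfrac12\operatorname{dist}\big(x,[-3,3]^n\big)^2+V(x),$$
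where $\nabla V$ is $L$-Lipschitz and $V(x)=0$ for $\|x\|\ge2$.

In particular $\|\nabla V\|\le 2L$.

**Remark 1.** Minimisation over a cube can be put in this form. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. If $f$ has Lipschitz gradient on $[-1,1]^n$ and $\min f\le0$, then
$$V(x)=\chi(\|x\|)\,f\big(\sin(\pi x/2)\big) \tag{2.1}$$
satisfies Assumption 1, and $\min U=\min f$.

**Definition 1.** A *network of size $M\ge2$* is a recursion
$$v_k=\Phi_k(y_k),\qquad y_k=b_k+\sum_{j<k}C_{kj}v_j,\qquad 1\le k\le K, \tag{2.2}$$
in $\mathbb R^n$. Each $\Phi_k$ is $\nabla V$ or $\operatorname{cl}$, and $\Phi_K=\operatorname{cl}$. We require $K\le M$ and $|b_k|_\infty\le M$, and each $C_{kj}$ is symmetric with absolute row sums at most $M$.

An *$\eta$-run* is a sequence $(v_k)$ with $\|v_k-\Phi_k(y_k)\|\le\eta$ for all $k$, where $y_k$ is given by (2.2). Its *output* is $v_K$. The network is *isotropic* if each $b_k$ is a multiple of $\mathbf 1$ and each $C_{kj}$ is a multiple of $I_n$.

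**Definition 2.** A *design of size $P$* consists of matrices $\lambda,A$ as in (1.1), a number $\Lambda\ge0$ and times $0\le t_1\le t_2$, with
$$m\le Pn,\qquad |\lambda|,\ |A|,\ \Lambda,\ t_2\le P,\qquad A+A^\top\succeq P^{-1}I .$$
It is *isotropic* if $\lambda=\lambda'\otimes I_n$ and $A=A'\otimes I_n$, in which case $\Gamma$ is scalar.

Let $\mathsf b$ be the drift of (1.1). A *trajectory* of the design is a continuous path $\zeta=(X,Y,Z)$ on $[0,t_2]$ with
$$\|\zeta_0-(\Lambda\mathbf 1,0,0)\|\le1,\qquad \sup_{t\le t_2}\Big\|\zeta_t-\zeta_0-\int_0^t\mathsf b(\zeta_s)\,ds\Big\|\le \frac1P. \tag{2.3}$$
It *lands at $x$ with accuracy $\eta$* if
$$\|X_{t_1}-x\|\le\eta,\qquad \max\Big(\sup_{t_1\le t\le t_2}U(X_t),\ \mathcal H(\zeta_{t_2})\Big)\le U(x)+\eta n. \tag{2.4}$$

The tolerance in (2.3) covers weak noise, rounding of the coefficients and a slight smoothing of the walls.

We measure positions from a corner of the box, $u=x-3\cdot\mathbf 1$. Then $\nabla U(x)=u+F(u)$, where
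$$F(u)=\sigma(-u)+\nabla V(u+3\cdot\mathbf 1),\qquad \sigma(s)=\max(0,\min(s,6)). \tag{2.5}$$
The map $F$ is $(L+1)$-Lipschitz and $\|F\|\le 2L+6$. The main theorem rests on two statements, proved in Section 4.

**Proposition 1.** There is an absolute constant $M_0$ with the following property. Let $M\ge M_0$ be an even integer and $K\le M$. For $1\le j<k\le K$ let $S_{kj}$ be symmetric with $|S_{kj}|\le M$, and let $\beta_1,\dots,\beta_K\in[-M,M]^n$. There is a design of size $M^C$ such that, for every $U$ satisfying Assumption 1 with $2L+6\le M$ and every trajectory, there are $f_1,\dots,f_K\in\mathbb R^n$ with
$$\Big\|f_k-F\Big(\beta_k+\sum_{j<k}S_{kj}f_j\Big)\Big\|\le\frac1M,\qquad 1\le k\le K, \tag{2.6}$$
and the trajectory lands at $3\cdot\mathbf 1-4f_K$ with accuracy $1/M$.

If the $\beta_k$ are multiples of $\mathbf 1$ and the $S_{kj}$ are multiples of $I_n$, the design is isotropic and its data do not depend on $n$.

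**Lemma 2.** For $0<\delta\le1$ put
$$\operatorname{cl}_\delta(y)=\delta^{-1}\big[F(-\delta(y+\mathbf 1))-F(-\delta(y-\mathbf 1))\big]-\mathbf 1 .$$

1. If $\delta(\|y\|+1)\le1$, then $\operatorname{cl}_\delta(y)\in[-1,1]^n$ and $\|\operatorname{cl}_\delta(y)-\operatorname{cl}(y)\|\le\delta\|y\|$.
2. For all $y$, $\ \nabla V(y)=F(y-3\cdot\mathbf 1)-3\cdot\mathbf 1+3\operatorname{cl}(y/3)$.
3. For $v\in[-1,1]^n$, $\ v=3\cdot\mathbf 1-4F\big((v-3\cdot\mathbf 1)/4\big)$.

**Theorem 3.** For every network of size $M$ there is a design of size $P\le M^C$ with the following property. For every $U$ satisfying Assumption 1 with $L\le M$, every trajectory lands with accuracy $1/M$ at the output of some $1/M$-run of the network.

If the network is isotropic, so is the design, and $\lambda',A',\Lambda,t_1,t_2,P$ do not depend on $n$.

*Proof.* Let $\delta=M^{-10}$. Rewrite each gradient node using Lemma 2(2), and then replace every $\operatorname{cl}$ by $\operatorname{cl}_\delta$. Each node becomes a linear combination, with scalar coefficients, of $\mathbf 1$ and at most three values of $F$. The coefficients of those values have absolute sum at most $7/\delta$.

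Substitute these expressions into the arguments of later nodes, and append one more value of $F$, at the argument $(v_K-3\cdot\mathbf 1)/4$. This gives a recursion of the form (2.6), with at most $3K+1$ steps and data bounded by $M^C$. Apply Proposition 1 with $M'$ in place of $M$, where $M'$ is a large fixed power of $2\lceil M\rceil$.

Given a trajectory, define $v_k$ by the same linear combinations of the vectors $f_j$. Suppose that $v_1,\dots,v_{k-1}$ satisfy the inequalities of a $1/M$-run. Then $\|v_j\|\le3M$ for $j<k$, so $\|y_k\|\le4M^3$. Lemma 2 gives
$$\|v_k-\Phi_k(y_k)\|\le4M^3\delta+\frac{7}{\delta M'}\le\frac1M .$$
Hence $(v_k)$ is a $1/M$-run.

The output $v_K$ is within $2/(\delta M')$ of $\operatorname{cl}_\delta(y_K)\in[-1,1]^n$. By Lemma 2(3), the landing point in Proposition 1 is therefore within $CM^{11}/M'$ of $v_K$. Since $\|\nabla U\|\le CM$ near the unit cube, (2.4) holds with $x=v_K$ and $\eta=1/M$. ∎

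The next statement passes from trajectories to the stochastic equation and to all later times.

**Corollary 4.** Suppose that every trajectory of a design of size $P\ge1$ lands with accuracy $\eta\ge1/P$ at a point of a set $\mathcal O$. Start (1.1) as in (2.3), with $T\ge0$. With probability at least $1-3P^5T$ there is $x\in\mathcal O$ such that
$$\|X_{t_1}-x\|\le\eta,\qquad U(X_t)\le U(x)+(2\eta+P^2Tt)\,n\quad\text{for all }t\ge t_1 .$$

*Proof.* For $T=0$ this follows from the monotonicity of $\mathcal H$. Let $T>0$. As $\operatorname{Tr}A\le P^2n$, Doob's inequality shows that (2.3) fails with probability at most $2P^5T$. By Itô's formula,
$$d\mathcal H=(T\operatorname{Tr}A-Z^\top AZ)\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle=2T\,Z^\top AZ\,dt,$$
for a local martingale $\mathcal M$. The exponential martingale inequality gives
$$\mathcal H(\zeta_t)\le\mathcal H(\zeta_{t_2})+\eta n+Tt\operatorname{Tr}A\qquad\text{for all }t\ge t_2,$$
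outside an event of probability $e^{-\eta n/T}\le PT$. ∎

The antisymmetric part of $A$ cannot be dispensed with.

**Proposition 5.** Let $n=1$. For every large $K$ there is a network of size $8K$ such that any design with symmetric $A$ and the landing property of Theorem 3 has size at least $\exp(cK^{1/3})$.

*Proof.* See Appendix A. ∎

## 3 Consequences

### 3.1 Arbitrary algorithms

An *oracle circuit of mesh* $\delta\in(0,1]$ is an acyclic circuit made of constants, NAND gates and oracle gates. Its wires carry values $\pm1$. A bundle of wires $(s_l)$ encodes the number $\frac\delta2\sum_ls_l$, and $n$ bundles encode a point.

An oracle gate has an index $i$ and receives a point $y$. It may select any $g\in\delta\mathbb Z$ with $|g-\partial_iV(y)|\le\delta$. It returns $g$ in unary, as the signs of $g-(l+\frac12)\delta$ for $|l|\le 2L\sqrt n/\delta+2$. The circuit outputs a point of $[-1,1]^n$. Let $\mathcal O(V)$ be the set of outputs that can occur.

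Any algorithm with a time bound and such an oracle unrolls into a circuit, at a cost polynomial in that bound, $n$, $L$ and $1/\delta$. Its random bits may be drawn in advance and treated as constants.

**Theorem 6.** Consider an oracle circuit with $S$ wires and mesh $\delta$, and let $0<\eta<1$. There is a random design of size at most $(S+n+L+\delta^{-1}+\eta^{-1})^C$, whose law does not depend on $V$, with the following property. For each $U$ satisfying Assumption 1, with probability at least $1-\eta$ every trajectory lands at a point of $\mathcal O(V)$ with accuracy $\eta$.

**Remark 2.** There is a converse. Given a design of size $P$, run the Euler scheme with step and gradient error a sufficiently small inverse power of $P+L+n$. By (4.1) below, the drift is a dissipative linear map plus a bounded Lipschitz one. The iterates therefore stay polynomially bounded, and their linear interpolation is a trajectory. Thus designs and oracle circuits solve the same search problems on the cube, up to polynomial factors and randomisation.

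A 3-XORSAT instance is an array $J_{ijk}\in\{0,\pm1\}$, $i<j<k$. A solution is $s\in\{\pm1\}^n$ with $s_is_js_k=J_{ijk}$ whenever $J_{ijk}\ne0$. Let $U_J$ be given by (2.1) with $f(x)=-\sum J_{ijk}x_ix_jx_k$.

**Corollary 7.** For each $n\ge3$ there is one deterministic design of size $n^C$ with the following property. For every satisfiable instance $J$, the solution of (1.2) in $U_J$, released from rest at $\Lambda\mathbf 1$, satisfies
$$U_J(X_t)\le\min U_J+\tfrac12\qquad\text{for all }t\ge t_1 .$$
At all these times the signs of $\sin(\pi X_t/2)$ solve the instance.

### 3.2 Message passing

Consider a first-order method in the sense of [5],
$$y_k=g_k(z_1,\dots,z_{k-1})\quad(1\le k\le q+1),\qquad z_k=\nabla V_n(y_k)\quad(1\le k\le q). \tag{3.1}$$
The functions $g_k:\mathbb R^{k-1}\to\mathbb R$ act coordinatewise and do not depend on $n$. They are continuous with at most linear growth, and $|g_{q+1}|\le1$. The method *has a state evolution* if the empirical law of $(z_{1,i},\dots,z_{q,i})_{i\le n}$ converges in probability, in the 2-Wasserstein distance, to a deterministic law.

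**Theorem 8.** Let $V_n$ be random and satisfy Assumption 1, for a fixed $L$, with probability tending to one. Suppose that (3.1) has a state evolution. For every $\eta>0$ there is an isotropic design, with data and size independent of $n$, such that with probability tending to one every trajectory lands at $y_{q+1}$ with accuracy $\eta$.

As an application, let
$$H_n(x)=\sum_{p=2}^{p_0}\theta_p\,n^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle,$$
where the tensors have independent standard Gaussian entries and the $\theta_p$ are not all zero. Let $\mathrm{ALG}>0$ be the infimum of the extended Parisi functional of [9] for Ising spins. We use two known facts, both valid with probability tending to one.

- **(F1)** On $\{\|x\|\le2\}$, the quantities $|H_n|/n$, $\|\nabla H_n\|$ and $|\nabla^2H_n|$ are bounded by a constant $L_0$ independent of $n$ [18, Proposition 1.11].
- **(F2)** Suppose the infimum is attained. For every $\eta>0$ there is a method (3.1), with $\nabla H_n$ in place of $\nabla V_n$, which has a state evolution and satisfies $\|y_k\|\le3/2$ and $H_n(y_{q+1})\ge(\mathrm{ALG}-\eta)n$. This is the algorithm of [9, Theorem 3 and Section 3], stopped after its last iterate is clipped to the cube.

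For $\varrho>0$ set
$$V_n(x)=\chi(\|x\|)\Big(-H_n(x)+\frac\varrho2\operatorname{dist}\big(x,[-1,1]^n\big)^2\Big).$$

**Corollary 9.** Suppose the infimum defining $\mathrm{ALG}$ is attained, and let $\eta>0$. There are $\varrho$, $\Lambda$, $t_1$ and a scalar kernel $\Gamma$ as in (1.2), all independent of $n$, such that the solution of (1.2) released from rest at $\Lambda\mathbf 1$ satisfies
$$\mathbb P\Big(\inf_{t\ge t_1}H_n(\operatorname{cl}X_t)\ge(\mathrm{ALG}-\eta)n\Big)\to1 .$$

Under the no overlap gap condition of [9], $\mathrm{ALG}$ is the ground state energy. The particle then finds a near ground state in a time independent of $n$.

## 4 Proofs

### 4.1 Notation and preliminaries

Constants in $O(\cdot)$ are absolute. Vector errors are measured in $\|\cdot\|$ and matrix errors in operator norm. In the coordinates $\zeta=(u,Y,Z)$, the noiseless equation reads
$$\dot\zeta=-B\big(\zeta+EF(E^\top\zeta)\big)=-B\,\nabla\mathcal H(\zeta), \tag{4.1}$$
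where
$$B=\begin{pmatrix}0&-I&0\\ I&0&-\lambda^\top\\ 0&\lambda&A\end{pmatrix},\qquad E=\begin{pmatrix}I\\0\\0\end{pmatrix}. \tag{4.2}$$
With $c(t)=E^\top e^{-Bt}E$, a solution with $Y_0=0$ and $Z_0=0$ satisfies
$$u_t=c(t)u_0+\int_0^tc'(t-s)F(u_s)\,ds .$$
We first choose $c(t)$ and then recover $\lambda$ and $A$.

### 4.2 Auxiliary results

Let
$$G=\begin{pmatrix}0&-1&0\\1&0&-1\\0&1&1\end{pmatrix},\qquad \psi(t)=e_1^\top e^{-Gt}e_1 .$$
The symmetric part of $G$ is $e_3e_3^\top$. The characteristic polynomial of $-G$ is $s^3+s^2+2s+1$, whose roots have negative real part. Hence, for $t\ge0$,
$$|e^{-Gt}|\le\min(1,Ce^{-ct}),\qquad |e^{-Gt}e_1-e_1|\le t,\qquad|\psi'(t)|\le1. \tag{4.3}$$
Also $\psi'(0)=\psi'''(0)=0$ and $\psi''(0)=-1$.

Call a matrix function *admissible* if it is a finite sum $\sum_lP_l\cos\omega_lt$ with real symmetric $P_l\succeq0$, and its value and second derivative at $0$ are multiples of $I_n$. Given an admissible $c_r$ and a rate $\gamma_r>0$, put
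$$J_r=\bigoplus_l\omega_l\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad \hat E_r=\left(\begin{pmatrix}P_l^{1/2}\\0\end{pmatrix}\right)_l,$$
where the blocks of $\hat E_r$ are stacked vertically. Then put
$$B_r=\gamma_rG\otimes I+I\otimes J_r,\qquad E_r=e_1\otimes\hat E_r .$$
We have $e^{-B_rt}=e^{-\gamma_rGt}\otimes e^{-J_rt}$, with $e^{-J_rt}$ orthogonal, and
$$|E_r|^2=|c_r(0)|,\qquad|B_rE_r|^2=\gamma_r^2|c_r(0)|+|c_r''(0)|. \tag{4.4}$$

**Lemma 10.** Let $c_0,c_1,c_2$ be admissible with $\sum_rc_r(0)=I$. Let $B=\bigoplus_rB_r$, let $E$ be the stack of the $E_r$, and let $\nu=|BE|$. Then
$$c(t):=E^\top e^{-Bt}E=\sum_r\psi(\gamma_rt)c_r(t).$$
After an orthogonal change of coordinates, $(B/\nu,E)$ has the form (4.2), with $A+A^\top\succeq0$ and $\lambda$ of rank $n$.

*Proof.* The formula for $c(t)$ follows from the tensor form of $e^{-B_rt}$. It gives $c(0)=I$ and $c'(0)=c'''(0)=0$, and shows that $c''(0)$ is a negative multiple of $I$.

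The symmetric part of $B_r$ is $\gamma_re_3e_3^\top\otimes I\succeq0$. It annihilates both $E_r$ and
$$B_rE_r=\gamma_re_2\otimes\hat E_r+e_1\otimes J_r\hat E_r .$$
With $E'=BE/\nu$, we therefore have $B^\top E=-BE$ and $B^\top E'=-BE'$. It follows that
$$E^\top E'=-c'(0)/\nu=0,\qquad E'^\top E'=-c''(0)/\nu^2=I,\qquad E'^\top BE'=c'''(0)/\nu^2=0 .$$
Complete $(E,E')$ to an orthogonal matrix $(E,E',E'')$. In this basis $B/\nu$ has the form (4.2), with $\lambda=E''^\top BE'/\nu$ and $A=E''^\top BE''/\nu$.

If $\lambda v=0$, then $B^2Ev$ lies in the range of $(E,E')$. Its $e_3$-components $\gamma_r^2\hat E_rv$ then vanish, so $v=0$. ∎

Positivity will come from the Fejér kernel
$$\mathcal F_D(t)=\Big(\frac{\sin\pi Dt}{D\sin\pi t}\Big)^2=\sum_{|l|<D}\frac{D-|l|}{D^2}\,e^{2\pi ilt}.$$
It equals $1$ at the integers and has double zeros at the other multiples of $1/D$.

**Lemma 11.** Let $w$ be an even $1$-periodic trigonometric polynomial of degree at most $2D$, with values in the real symmetric matrices. If $|w|\le W$ and $w(0)=w''(0)=0$, then $w+8DW\mathcal F_{4D}I$ is admissible.

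*Proof.* The Fourier coefficients of $w$ are real symmetric matrices of norm at most $W$. Those of $\mathcal F_{4D}$ are nonnegative, and at least $1/(8D)$ for $|l|\le2D$. ∎

### 4.3 Construction of the kernel

We begin the proof of Proposition 1. No attempt is made to optimise the exponents. Set
$$Q=4M^3+1,\qquad\kappa=M^{-14},\qquad\tau=M^{-50},\qquad N=M^{64},\qquad R=M^{480},$$
$$\gamma_1=M^{-140},\qquad\gamma_0=M^{-210},\qquad t_0=4M^{211},\qquad\gamma_2=\frac1{4t_0},\qquad t_2=4Mt_0 .$$
Note that $Q$ is odd, $N$ is even and $N\tau=1/\kappa$. A term of size $M^Ce^{-cM}$ is called *negligible*. We take $M_0$ so large that the negligible terms below are less than $M^{-500}$.

**The windows.** Let $a_k=k+(K+1)k^2$ and $\phi_k=a_k/Q\in(0,\frac12)$. For $j<k$, the difference
$$a_k-a_j=(k-j)\big(1+(K+1)(k+j)\big)$$
determines $k-j$, by reduction modulo $K+1$, and then $k+j$. So the numbers $\ell_{kj}=\phi_k-\phi_j$ are distinct multiples of $1/Q$ in $(0,\frac12)$.

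The *windows of stage $k$* are the intervals
$$t_0+(k-1)N+l+\phi_k+[0,\tau].$$
For $k<K$ we take $l=0,1,\dots,N-1$. For $k=K$ we take $l=0,2,\dots,2(N'-1)$, where $N'=\lfloor4/(\pi Q\tau)\rfloor\le N/2$.

The union $\mathcal W$ of all windows lies in $[t_0,t_0+M^{65}]$ and has length at most $M^{15}$. Put
$$t_1=t_0+M^{141}+\phi_K+\frac1{2Q}\le2t_0 .$$

**The store.** Let $\vartheta(t)=(2\pi)^{-1}\sin(2\pi t)\,\mathcal F_Q(t)^2$. It has degree $2Q-1$ and $\vartheta'(0)=1$, and it vanishes to fourth order at the non-integer multiples of $1/Q$. Define
$$w_1(t)=\sum_{j<k}S_{kj}\big[\vartheta(t-\ell_{kj})+\vartheta(-t-\ell_{kj})\big],\qquad c_1=\kappa\big(w_1+8QM^3\mathcal F_{4Q}I\big).$$
Then $|w_1|\le M^3$, $w_1(0)=w_1''(0)=0$ and $w_1'(\ell_{kj})=S_{kj}$. By Lemma 11, $c_1$ is admissible, and $|c_1(0)|=O(M^{-8})$.

**The drive.** Let $\xi:[0,t_2]\to\mathbb R^n$ be continuous and piecewise linear, with:

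- $\xi=0$ on $[0,t_0/4]$ and on $[t_1,t_2]$, and $\xi$ linear on $[t_0/4,t_0/2]$;
- $\xi=\beta_k$ on the windows of stage $k$;
- $\xi=R\mathbf 1$ on the rest of $[t_0/2,t_1]$, except on linear *ramps* of length $M^{-120}$, placed on both sides of each window and just before $t_1$.

Let $\Pi=2t_2$. We have $\sin(\pi t/\Pi)\ge1/(16M)$ on $[t_0/4,t_2]$ and $\psi(\gamma_2t)\ge\frac12$ on $[0,t_1]$. Define
$$y(t)=\frac{\xi(t)}{\psi(\gamma_2t)\sin^4(\pi t/\Pi)}\quad\text{on }[t_0/4,t_1],$$
and $y=0$ on the rest of $[0,t_2]$. Extend $y$ to an even $\Pi$-periodic function. For some $W\le M^C$, its coordinates are bounded by $W$ and are $W$-Lipschitz in $t/\Pi$.

Its Fejér mean $y_D$, of degree less than $D$, satisfies $|y_D|_\infty\le W$ and $|y_D-y|_\infty\le CWD^{-1}\ln D$. By Lemma 11,
$$\tilde c_2(t)=\sin^4(\pi t/\Pi)\operatorname{diag}(y_D(t))+8DW\mathcal F_{4D}(t/\Pi)I$$
is admissible. The last term is $O(WM^2/D)$ on $[t_0/2,t_2]$. Taking $D$ to be a large fixed power of $M$, we obtain
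$$\big|\psi(\gamma_2t)\tilde c_2(t)\mathbf 1-\xi(t)\big|_\infty\le M^{-500},\qquad t_0/2\le t\le t_2. \tag{4.5}$$
Set $c_2=\tilde c_2/\Lambda$. By (4.4), we can take $\Lambda$ to be a fixed power of $M$ so large that
$$|E_2|,\ |B_2E_2|\le M^{-500}. \tag{4.6}$$

**The carrier.** Let $c_0(t)=\alpha\cos(\pi Qt)I$, with $\alpha$ determined by $\sum_rc_r(0)=I$. Then $1-\alpha=O(M^{-8})$.

Apply Lemma 10. It gives $1\le\nu=O(M^3)$, $|B|\le M^C$ and $m\le M^Cn$. We study (4.1) with this $B$, which is (1.1) with time sped up by the factor $\nu$. The times of the design will be $\nu t_1$ and $\nu t_2$.

Let $h=c_0'+c_1'$. The frequencies of $c_0$ and $c_1$ are at most $8\pi Q$, and both $c_0'$ and $\mathcal F_{4Q}'$ vanish at all multiples of $1/Q$. Therefore
$$h=0\ \text{ on }\mathbb Z,\qquad h=\kappa S_{kj}\ \text{ on }\ell_{kj}+\mathbb Z,\qquad |h'|=O(M^6). \tag{4.7}$$
By (4.3) and (4.6),
$$|c'(t)-h(t)|=O(M^{-72}),\qquad0\le t\le M^{65}. \tag{4.8}$$

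### 4.4 Proof of execution

Consider a continuous path on $[0,t_2]$ with
$$\zeta_t=\zeta_0-\int_0^tB\big(\zeta_s+EF(u_s)\big)\,ds+\rho_t,\qquad u_t=E^\top\zeta_t .$$
Assume that $\|\rho_t\|\le\varepsilon:=M^{-500}/(1+t_2|B|)$ and $\|\zeta_0-\Lambda E\mathbf 1\|\le4$. The second bound follows from (2.3) after the shift by $3\cdot\mathbf 1$.

By variation of constants, $\zeta=p+d$ with
$$p_t=-\int_0^te^{-B(t-s)}BE\,F(u_s)\,ds,\qquad d_t=e^{-Bt}\zeta_0+O(M^{-500}).$$
Since $e^{-Bt}$ is a contraction and $\|F\|\le M$,
$$\|p_t\|\le t_2\nu M=O(M^{216}). \tag{4.9}$$

For $t\ge t_0/2$, blocks $0$ and $1$ of $e^{-Bt}\zeta_0$ are negligible by (4.3). Block $2$ contributes $\psi(\gamma_2t)\tilde c_2(t)\mathbf 1+O(|E_2|)$ to $E^\top d_t$. At time $t_2$ all three blocks are negligible. Hence (4.5) gives
$$E^\top d_t=\xi(t)+O(M^{-500})\ \text{ on }[t_0/2,t_2],\qquad d_{t_2}=O(M^{-500}). \tag{4.10}$$

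**Lemma 12.** For $t_0\le t\le t_1$,
$$p_t=-\int_{\mathcal W\cap[0,t]}e^{-B(t-s)}BE\,F(u_s)\,ds+O(M^{-50}).$$

*Proof.* The times $s\le t_0/2$ contribute a negligible amount to blocks $0$ and $1$. By (4.6) they contribute at most $t_0M^{-499}$ to block $2$. The ramps have total length $O(M^{-55})$ and contribute $O(M^{-55}\nu M)=O(M^{-51})$.

At every other time $s\notin\mathcal W$, (4.9) and (4.10) give $u_s=R\mathbf 1+r$ with $\|r\|=O(M^{216})$. The particle is then outside the support of $V$. Moreover $\sigma(-R-r_i)$ vanishes unless $|r_i|\ge R$, so it is at most $6|r_i|/R$. Thus $\|F(u_s)\|=O(M^{-264})$, and these times contribute $O(t_1\nu M^{-264})=O(M^{-50})$. ∎

Define $f_k$ as the average of $F(u_s)$ over the windows of stage $k$, so that $\|f_k\|\le M$. Let $t$ lie in a window of stage $k$. Lemma 12, (4.8) and (4.10) give
$$u_t=\beta_k+\int_{\mathcal W\cap[0,t]}h(t-s)F(u_s)\,ds+O(M^{-50}).$$

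If $s$ lies in a window of stage $j<k$, then $t-s$ is within $\tau$ of $\ell_{kj}+\mathbb Z$. If $s$ lies in a window of stage $k$, then $t-s$ is within $\tau$ of $\mathbb Z$. By (4.7), $h(t-s)$ equals $\kappa S_{kj}$ in the first case and $0$ in the second, up to $O(M^{-44})$.

The windows of each stage $j<K$ have total length $1/\kappa$. Consequently
$$u_t=\beta_k+\sum_{j<k}S_{kj}f_j+O(M^{-28}).$$
Applying $F$ and averaging over the stage proves (2.6). It also shows that
$$F(u_t)=f_k+O(M^{-27})\quad\text{on the windows of stage }k. \tag{4.11}$$

### 4.5 Proof of landing

We evaluate $p_{t_1}$ using Lemma 12. In the integral, block $1$ is negligible, because $\gamma_1(t_1-s)\ge M/2$ for $s\in\mathcal W$. Block $2$ is $O(M^{-484})$ by (4.6). For block $0$, (4.3) gives
$$e^{-B_0(t_1-s)}B_0E_0=e_1\otimes e^{-J_0(t_1-s)}J_0\hat E_0+O(M^{-66}),\qquad s\in\mathcal W .$$
Since $J_0^2=-\pi^2Q^2I$,
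$$e^{-J_0t}J_0=\cos(\pi Qt)J_0+\pi Q\sin(\pi Qt)I .$$
At the left endpoint $s$ of the window with indices $(k,l)$,
$$\pi Q(t_1-s)\equiv\frac\pi2+\pi(l+a_K-a_k)\pmod{2\pi},$$
because $M$ and $N$ are even and $Q$ is odd. Throughout that window, therefore,
$$e^{-B_0(t_1-s)}B_0E_0=(-1)^{l+a_K-a_k}\,\pi Q\,E_0+O(M^{-44}).$$

In a stage $k<K$ the signs alternate over an even number of windows, so the constant $f_k$ in (4.11) cancels. These stages together contribute $O(M^3M^{15}M^{-27})=O(M^{-9})$.

In stage $K$ all signs are positive, and $\pi QN'\tau=4+O(M^{-47})$. So block $0$ of $p_{t_1}$ is $-4E_0f_K+O(M^{-9})$. Since $|E_1|^2+|E_2|^2=1-\alpha=O(M^{-8})$, we conclude that
$$p_{t_1}=-4Ef_K+O(M^{-3}). \tag{4.12}$$

Let $x=3\cdot\mathbf 1-4f_K$. As $\xi(t_1)=0$, (4.10) and (4.12) give $X_{t_1}=x+O(M^{-3})$. The state $-4Ef_K$ is the particle at rest at $x$ with $Z=0$, and $\|\nabla\mathcal H\|=O(M)$ near it. Hence
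$$\mathcal H(p_{t_1})\le U(x)+O(M^{-2})\,n .$$

On $[t_1,t_2]$ we have $\xi=0$, so $u_t=E^\top p_t+O(M^{-500})$. By the definition of $p$,
$$\dot p_t=-B\nabla\mathcal H(p_t)-BE\big(F(u_t)-F(E^\top p_t)\big).$$
Using $B+B^\top\succeq0$ and (4.9),
$$\frac1n\frac d{dt}\mathcal H(p_t)\le O\big(M^{216}\cdot\nu M\cdot M^{-500}\big)=O(M^{-280}).$$
Since $t_2=O(M^{212})$, we have $\mathcal H(p_t)\le U(x)+O(M^{-2})n$ on the whole interval.

By (4.9) and (4.10), $U(X_t)\le\mathcal H(p_t)+O(M^{-284})n$ on this interval, and $\mathcal H(\zeta_{t_2})\le\mathcal H(p_{t_2})+O(M^{-284})n$. This proves (2.4) with $\eta=1/M$.

It remains to make $A+A^\top$ positive definite. Return to the original time scale and replace $A$ by $A+aI$, with $0<a\le1$. Consider a path for the modified equation, started as in (2.3), whose residual is at most $\varepsilon/2$. Variation of constants bounds it by $M^C$ on $[0,\nu t_2]$, uniformly in $a$. If $a$ is a small fixed inverse power of $M$, its residual for the unmodified equation is at most $\varepsilon$, and the argument above applies.

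Finally, take $P$ to be a fixed power of $M$ that exceeds $2/\varepsilon$, $1/a$ and all the other bounds in Definition 2. For isotropic data, every matrix above is a tensor product with $I_n$ whose first factor does not involve $n$. This proves Proposition 1. ∎

### 4.6 Gates and circuits

*Proof of Lemma 2.* In (1), the points $3\cdot\mathbf 1-\delta(y\pm\mathbf 1)$ have $\|\cdot\|\ge2$, so $\nabla V$ vanishes there. The $i$-th coordinate of $\operatorname{cl}_\delta(y)$ is thus
$$\delta^{-1}\big[\sigma(\delta(y_i+1))-\sigma(\delta(y_i-1))\big]-1\in[-1,1].$$
It equals $\operatorname{cl}(y_i)$ unless $\delta(y_i+1)>6$. In that case $\delta y_i\ge5$, and the error is at most $2\le\delta|y_i|$.

Part (2) follows from $\sigma(3-s)=3-3\operatorname{cl}(s/3)$. In (3), the argument $u$ lies in $[-1,-\frac12]^n$, where $F(u)=-u$. ∎

We use the following observation twice. Let $y\in[-1,1]^n$ and $\|v-y\|\le1$. A trajectory that lands at $v$ with accuracy $\eta'$ also lands at $y$, with accuracy
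$$\eta'+(2L+1)\|v-y\|, \tag{4.13}$$
because $\|\nabla U\|\le2L+1$ on the segment from $y$ to $v$.

*Proof of Theorem 6.* Let $e_1,\dots,e_n$ now be the standard basis of $\mathbb R^n$. Let $O_i$ be the symmetric permutation matrix exchanging coordinates $1$ and $i$. Represent a bit $s$ by a node with value $se_1$.

A NAND gate with inputs $v,v'$ is the node $\operatorname{cl}\big(2e_1-2e_1e_1^\top(v+v')\big)$. The point encoded by bundles $(v_{i,l})$ is $\frac\delta2\sum_{i,l}O_iv_{i,l}$. This expression is the argument of a gradient node or of the final clipping node.

For each oracle gate, draw an independent offset $\omega$ uniformly from $(0,1)$. Let $v$ be its gradient node and let $\mu=\eta\delta/(2S)$. Produce its $l$-th output bit by the two nodes
$$v'=\operatorname{cl}\Big(\frac2\mu\big(e_ie_i^\top v-(l+\omega)\delta e_i\big)\Big),\qquad v''=\operatorname{cl}(O_iv').$$

Consider the ideal computation, in which this bit is the sign of $\partial_iV(y)-(l+\omega)\delta$. These bits encode a permitted oracle answer, so the ideal output belongs to $\mathcal O(V)$. Given the earlier offsets, $y$ is determined. The probability that $\partial_iV(y)$ is within $\mu$ of $(\mathbb Z+\omega)\delta$ is therefore at most $2\mu/\delta$. With probability at least $1-\eta$, this occurs at no gate.

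Work on that event. Let $M$ be a large fixed power of $S+n+L+\delta^{-1}+\eta^{-1}$. We claim that in any $1/M$-run, each bit node is within $2/M$ of its ideal value in $\|\cdot\|$.

Assume this for the earlier bits. The argument of a NAND node has Euclidean error at most $8\sqrt n/M\le1$, so clipping returns exactly the correct bit. An encoded point has error at most $S/M$ in $\|\cdot\|$. A gradient node then has Euclidean error at most $(LS+1)\sqrt n/M\le\mu/2$, so the clipping in $v'$ also returns the correct sign exactly. Only the errors of the last one or two nodes remain, which proves the claim.

The output of the run is thus within $(S+1)/M$ of the ideal output. Apply Theorem 3 and (4.13). ∎

*Proof of Corollary 7.* Here $L\le n^C$. For $i<j<k$,
$$\partial_iV\big(\tfrac12(e_j+e_k)\big)=-\tfrac\pi4J_{ijk}.$$
A circuit of polynomial size and mesh $1/4$ can therefore read $J$, run Gaussian elimination modulo $2$ and output a solution. The values $0,\pm\pi/4$ are more than $1/20$ away from the odd multiples of $1/8$. In the previous proof we may thus take $\mu=1/20$ and all offsets equal to $1/2$, so no randomness is needed.

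At a solution, $U_J=\min U_J=-\sum|J_{ijk}|$. Corollary 4 with $T=0$ and $\eta=1/(4n)$ gives the energy bound. If there is at least one constraint, that bound is negative. With $s=\sin(\pi X_t/2)$ it implies $f(s)\le-\sum|J_{ijk}|+\frac12$. Hence $J_{ijk}s_is_js_k\ge\frac12$ for every constraint. ∎

### 4.7 Proofs for message passing

*Proof of Theorem 8.* Let $\mathsf m$ be the limit law in the state evolution. For any finite measure, linear combinations of the functions $z\mapsto\operatorname{cl}(b+w\cdot z)$ are dense in $L^2$ [13, Theorem 1]. Choose such combinations $\tilde g_k$ with $\|\tilde g_k-g_k\|_{L^2(\mathsf m)}\le\epsilon_k$.

Replacing $g_k$ by $\tilde g_k$ in (3.1), and clipping the output, gives an isotropic network that does not depend on $n$. In a $1/M$-run, let $\tilde z_k$ be the gradient nodes and $\tilde y_k$ their arguments, and let $\tilde y_{q+1}$ be the argument of the last node.

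The function $(\tilde g_k-g_k)^2$ is continuous with quadratic growth. Its empirical mean along (3.1) therefore converges in probability to its integral. For constants $L_k$ depending only on $\tilde g_k$, and uniformly over runs,
$$\|\tilde y_k-y_k\|\le\epsilon_k+o_{\mathbb P}(1)+L_k\Big(\frac1M+\max_{j<k}\|\tilde z_j-z_j\|\Big),$$
$$\|\tilde z_k-z_k\|\le L\|\tilde y_k-y_k\|+\frac1M .$$
Choose $\epsilon_{q+1},\epsilon_q,\dots,\epsilon_1$ in this order, and then $M$. This makes the output as close to $y_{q+1}$ as required. Apply Theorem 3 and (4.13). ∎

*Proof of Corollary 9.* We may assume $\eta<\mathrm{ALG}$. Take $\varrho=L_0^2/\eta$. By (F1), Assumption 1 holds with a fixed $L$, with probability tending to one. For $\|y\|\le3/2$,
$$\nabla H_n(y)=-\nabla V_n(y)+\varrho\,(y-\operatorname{cl}y).$$
The method in (F2) can therefore be rewritten in the form (3.1), and it still has a state evolution.

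Use (F2), Theorem 8 and Corollary 4 with $T=0$, each with accuracy $\eta/6$. With probability tending to one, $U(X_t)\le-(\mathrm{ALG}-\eta/2)n<0$ for all $t\ge t_1$. Then $\|X_t\|<2$ and, with $r=|X_t-\operatorname{cl}X_t|$,
$$H_n(\operatorname{cl}X_t)\ge H_n(X_t)-L_0\sqrt n\,r\ge\Big(\mathrm{ALG}-\frac\eta2\Big)n+\frac\varrho2r^2-L_0\sqrt n\,r\ge(\mathrm{ALG}-\eta)n.\qquad∎$$

## 5 Conclusions

Under Assumption 1, choosing $(\lambda,A)$ is equivalent, up to polynomial factors, to choosing a gradient algorithm. Linear friction, constant coefficients and a Gibbs invariant measure impose no further limit on what a relaxation can find. In particular, a superpolynomial lower bound valid for all designs would be a lower bound for all such algorithms. This is consistent with the known results on escape and mixing times, which concern a particle started in a well or convergence to equilibrium.

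The construction has limitations. Its exponents are far too large for practical use. It relies on the harmonic walls and on a distant starting point, which supplies the energy for the computation. Proposition 5 excludes universality for symmetric $A$, but it does not exclude gains on particular landscapes. It remains open whether a hot equilibrium start can replace the distant one, and how few auxiliary variables suffice for a given task.

## Appendix A Additional Results

*Proof of Proposition 5.* Let $V_j(x)=(j/K)\,x\,\chi(|x|)$ for $1\le j\le K$. These functions satisfy Assumption 1 with an absolute constant $L$. For $\omega\in\{\pm1\}^K$ consider the network
$$v_1=V'(0),\qquad v_{l+1}=\operatorname{cl}(4Kv_1-4l-2)\quad(1\le l<K),$$
$$v_{K+1}=\operatorname{cl}\Big(\omega_1+\sum_{l<K}\tfrac12(\omega_{l+1}-\omega_l)(v_{l+1}+1)\Big).$$
It has size $8K$. In any $1/(8K)$-run on $V_j$, the middle nodes saturate and the output is within $1/8$ of $\omega_j$.

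Suppose that each of these $2^K$ networks has a design of size at most $P$, with symmetric $A$ and the landing property. Every trajectory of that design on $V_j$ then satisfies $|X_{t_1}-\omega_j|\le1/4$. We may assume that $P$ exceeds any given absolute constant.

*Close designs have the same outputs.* Suppose that the designs for $\omega$ and $\bar\omega$ satisfy
$$\sup_{[0,P]}|\Gamma-\bar\Gamma|\le P^{-5},\qquad|\Lambda-\bar\Lambda|\le1,\qquad|t_1-\bar t_1|\le P^{-5}. \tag{A.1}$$
Let $(\bar X,\bar Y,\bar Z)$ be the exact noiseless solution for the second design on $V_j$, started at $(\bar\Lambda,0,0)$. Monotonicity of the energy gives $|\bar Y|\le2P$. Put
$$Z_t=-\int_0^te^{-A(t-s)}\lambda\bar Y_s\,ds .$$
For the first design, the path $(\bar X,\bar Y,Z)$ has residual at most $P^2\cdot P^{-5}\cdot2P\le1/P$, so it is a trajectory. Hence $|\bar X_{t_1}-\omega_j|\le1/4$ and $|\bar X_{\bar t_1}-\bar\omega_j|\le1/4$. These two positions differ by at most $2P^{-4}$. Thus $\omega_j=\bar\omega_j$ for every $j$.

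*There are few distinguishable designs.* For symmetric $A$, the kernel $\Gamma$ is a nonnegative combination of decaying real exponentials. It is analytic and bounded by $P^2$ on the right half-plane, and $|\Gamma'|\le P^3$ on $[0,\infty)$. In particular it varies by at most $P^{-6}$ on $[0,P^{-9}]$.

Cover $[P^{-9},P]$ by $O(\ln P)$ intervals $[s,2s]$. On each of them, expand $\Gamma$ in powers of $(t-\frac32s)/(\frac32s)$. This variable has modulus at most $1/3$, and Cauchy's estimate bounds the coefficients by $P^2$. So $O(\ln P)$ coefficients, each given to $O(\ln P)$ bits, determine $\Gamma$ on the interval to within $P^{-6}$.

The designs therefore fall into at most $\exp(C\ln^3P)$ classes, within each of which (A.1) holds. It follows that $2^K\le\exp(C\ln^3P)$, that is, $P\ge\exp(cK^{1/3})$. ∎
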